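\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{eg}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\BOX}{\hfill\rule{2.2mm}{2.2mm}}

\title{A short proof that relaxed constant positive linear dependence is a
constraint qualification for nonsmooth systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Xu and Ye proved that the relaxed constant positive linear dependence condition
(RCPLD) makes every local minimizer M-stationary, for programs with Lipschitz
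inequalities, smooth equalities, complementarity constraints and an abstract
product constraint. We give a short proof of this theorem in full generality.
Expanding a square shows that a minimizer of the quadratic penalty function also
minimizes a regularized Lagrangian. The penalty term therefore never has to be
subdifferentiated, and no chain, maximum or minimum rule is needed. One
elimination and one passage to the limit finish the argument. An example shows
that the theorem cannot be obtained by way of an error bound.

\section{Introduction}

Lagrange multipliers need not exist at a local minimizer unless the constraints
satisfy a constraint qualification. One family of such conditions allows the
constraint gradients to be linearly dependent, provided the dependence persists
at nearby points. It began with Janin's constant rank condition \cite{Janin}.
Qi and Wei \cite{QW} asked for persistence of positive dependences only, and
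Andreani, Mart\'{\i}nez and Schuverdt \cite{AMS} proved that this is enough.
Andreani, Haeser, Schuverdt and Silva \cite{AHSS} relaxed the treatment of
equalities and arrived at RCPLD. Versions for complementarity constraints and for
an abstract constraint were studied in \cite{GL} and \cite{GY}.

Xu and Ye \cite{XY} carried RCPLD over to the system
\begin{equation}\label{sys}
g(x)\le 0,\qquad h(x)=0,\qquad (G(x),H(x))\in\Omega^p,\qquad x\in C,
\end{equation}
where $\Omega^p:=\{(a,b)\in\R^p\times\R^p: 0\le a\perp b\ge0\}$ and
$C=C_1\times\dots\times C_l\subseteq\R^d$ is a product of closed sets. Let $\F$
be the solution set and fix $x^*\in\F$. The map $g:\R^d\to\R^n$ is locally
Lipschitz. The maps $h:\R^d\to\R^m$ and $G,H:\R^d\to\R^p$ are differentiable near
$x^*$, with derivatives continuous at $x^*$. Put
\begin{align*}
I_g^*&:=\{i: g_i(x^*)=0\}, & \I^*&:=\{i: G_i(x^*)=0<H_i(x^*)\},\\
\J^*&:=\{i: G_i(x^*)=0=H_i(x^*)\}, & \K^*&:=\{i: G_i(x^*)>0=H_i(x^*)\}.
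\end{align*}
The multipliers $(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ of interest are those
with the signs
\begin{equation}\label{signs}
\begin{gathered}
\lambda^g\ge0,\qquad \lambda^g_i=0\ \ (i\notin I_g^*),\qquad
\lambda^H_i=0\ \ (i\in\I^*),\qquad \lambda^G_i=0\ \ (i\in\K^*),\\
\lambda_i^G,\lambda_i^H>0\quad\text{or}\quad\lambda_i^G\lambda_i^H=0
\qquad(i\in\J^*).
\end{gathered}
\end{equation}
Below, $\partial$ and $\N$ are the limiting subdifferential and normal cone. For
$\eta\in\R^d$, the vector $[\eta]_i\in\R^d$ agrees with $\eta$ in the block of
coordinates belonging to $C_i$ and is zero elsewhere.

\begin{defn}[{\cite[Definition 1.1]{XY}}]\label{def}
RCPLD holds at $x^*$ when {\rm(i)} and {\rm(ii)} are satisfied.
\begin{itemize}
\item[\rm(i)] The rank of the family
$\{\nabla h_i(x)\}_{i=1}^m\cup\{\nabla G_i(x)\}_{i\in\I^*}\cup
\{\nabla H_i(x)\}_{i\in\K^*}$ is constant for $x$ near $x^*$.
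\item[\rm(ii)] Let $\I_1\subseteq\{1,\dots,m\}$, $\I_2\subseteq\I^*$,
$\I_3\subseteq\K^*$ select a basis for the span of this family at $x^*$. Suppose
that $\I_4\subseteq I_g^*$, $\I_5,\I_6\subseteq\J^*$,
$v_i^*\in\partial g_i(x^*)$, $\eta^*\in\N_C(x^*)$ and
\begin{equation}\label{rel}
\begin{split}
0={}&\sum_{i\in\I_4}\lambda_i^gv_i^*+\sum_{i\in\I_1}\lambda_i^h\nabla h_i(x^*)\\
&-\sum_{i\in\I_2\cup\I_5}\lambda_i^G\nabla G_i(x^*)
-\sum_{i\in\I_3\cup\I_6}\lambda_i^H\nabla H_i(x^*)+\eta^*,
\end{split}
\end{equation}
where the multipliers satisfy \eqref{signs}, those absent from \eqref{rel} are
zero, and $(\lambda^g,\lambda^h,\lambda^G,\lambda^H,\eta^*)\ne0$. Then for any
sequences
\[
C\setminus\{x^*\}\ni x^k\to x^*,\qquad \partial g_i(x^k)\ni v_i^k\to v_i^*,
\qquad \N_C(x^k)\ni\eta^k\to\eta^*,
\]
the following family is linearly dependent for all large $k$:
\begin{equation}\label{fam}
\begin{split}
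\{v_i^k\}_{i\in\I_4}&\cup\{\nabla h_i(x^k)\}_{i\in\I_1}
\cup\{\nabla G_i(x^k)\}_{i\in\I_2\cup\I_5}\\
&\cup\{\nabla H_i(x^k)\}_{i\in\I_3\cup\I_6}
\cup\{[\eta^k]_i\}_{i:\,[\eta^k]_i\ne0}.
\end{split}
\end{equation}
\end{itemize}
\end{defn}

\begin{remark}\rm
Families are indexed, so they may contain repeated vectors. In \cite{XY} the
multipliers absent from \eqref{rel} are not explicitly set to zero. Doing so can
only weaken the hypothesis. We use (ii) for just one choice of basis.
\end{remark}

The main theorem of Xu and Ye \cite[Theorem 3.1]{XY} says that RCPLD is a
constraint qualification for M-stationarity. Their proof penalizes the square of
\[
\sum_i\max\{0,g_i(x)\}+\sum_i|h_i(x)|+\sum_i|\min\{G_i(x),H_i(x)\}|.
\]
It estimates the subdifferential of this function case by case, using the chain,
maximum and minimum rules. It then rewrites the equality terms in a basis, applies
the extended Carath\'eodory lemma of \cite{AHSS}, stabilizes four index sets, and
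passes to the limit twice.

There are related later arguments. For disjunctive systems, Xu and Ye \cite{XY2}
use slack variables and generators of normal cones, and refer back to \cite{XY}
for the constraints $g$ and $h$. Mehlitz \cite{M1} obtains asymptotic stationarity
for very general constraints, in terms of coderivatives that remain to be
computed. In \cite{M2} he makes this explicit for Lipschitz equalities and
inequalities, using the chain rule and subdifferential formulas for minima, and
relates RCPLD to asymptotic regularity. The elementary proofs of M-stationarity by
Kanzow and Schwartz \cite{KS} and by Harder \cite{Harder} concern smooth data
without an abstract constraint.

This paper proves the full theorem with two simplifications. First, we majorize
the penalty term instead of subdifferentiating it. Inequality \eqref{square}
replaces it by a linear combination of the constraint functions plus a quadratic,
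and the signs \eqref{signs} are read off from a nearest point. Second, a single
elimination treats all constraints and all blocks of $C$ alike. It also disposes
of the redundant equalities, and no index sets need to be stabilized afterwards.

The overall plan (penalize, reduce to an independent family, take a limit) is
that of \cite{AHSS,XY}, and the devices are classical. The penalty approach to
multiplier rules, with its normalization, goes back to McShane \cite{McShane};
see also \cite{HS}. Freezing a nearest point is standard in proximal analysis
\cite{CLSW} and corresponds to the slack variables of \cite{KS,M1,XY2}. The
elimination is the one in the usual proof of Carath\'eodory's theorem. Our
contribution is to combine them so that the auxiliary results above become
unnecessary. The error bound results of \cite{XY}, which have additional
hypotheses, and the applications to bilevel programs are not reproved here.

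Section 2 lists the textbook facts we use and fixes one notation for all
constraints. Section 3 contains the proof. Section 4, which is independent of the
proof, shows that RCPLD alone gives no error bound.

Throughout, $\|\cdot\|$ is the Euclidean norm, $d_D$ is the distance to a set $D$,
$a_+$ is the componentwise positive part of $a$, and
$\supp\lambda:=\{j:\lambda_j\ne0\}$.

\section{Background and preliminaries}

A vector $v$ is a regular subgradient of $\varphi$ at $x$ if
$\varphi(x')\ge\varphi(x)+\langle v,x'-x\rangle+o(\|x'-x\|)$. The set
$\partial\varphi(x)$ consists of the limits of regular subgradients at points
$x^k\to x$ with $\varphi(x^k)\to\varphi(x)$. For the indicator function
$\delta_C$ these notions give the regular normals and the cone $\N_C(x)$.

\begin{proposition}[{\cite[6.6, 6.41, 8.7, 9.13, 10.10]{RW}}]\label{facts}
Let $\varphi_0,\dots,\varphi_s$ be Lipschitz near $x\in C$.
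\begin{itemize}
\item[\rm(a)] Each map $\partial\varphi_j$ is bounded near $x$. If $x^k\to x$,
then limits of vectors in $\partial\varphi_j(x^k)$ lie in $\partial\varphi_j(x)$.
If also $x^k\in C$, then limits of vectors in $\N_C(x^k)$ lie in $\N_C(x)$.
\item[\rm(b)] $\N_C(x)=\N_{C_1}(x_1)\times\dots\times\N_{C_l}(x_l)$.
\item[\rm(c)] Let $\alpha_j\ge0$ and let $\psi$ be differentiable at $x$. If $x$
locally minimizes $\psi+\sum_j\alpha_j\varphi_j$ over $C$, then
$-\nabla\psi(x)\in\sum_j\alpha_j\partial\varphi_j(x)+\N_C(x)$.
\end{itemize}
\end{proposition}
Part (c) is the sum rule, since minimality makes $-\nabla\psi(x)$ a regular
subgradient of $\sum_j\alpha_j\varphi_j+\delta_C$.

Let $r:=n+m+2p$ and
\[
\Phi:=(g,h,-G,-H):\R^d\to\R^r,\qquad D:=\R^n_-\times\{0\}^m\times(-\Omega^p),
\]
so that $\F=\{x\in C:\Phi(x)\in D\}$. We number the components of $\Phi$ and the
blocks of $C$ together. For $x\in C$ near $x^*$ put
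\[
A_j(x):=\begin{cases}
\partial g_j(x), & 1\le j\le n,\\
\{\nabla\Phi_j(x)\}, & n<j\le r,\\
\{[\eta]_{j-r}:\eta\in\N_C(x)\}, & r<j\le r+l.
\end{cases}
\]
By (b), the last $l$ sets are cones whose sum is $\N_C(x)$. Let $E$ be the set of
positions in $\Phi$ of the functions $h_i$ $(1\le i\le m)$, $-G_i$ $(i\in\I^*)$ and
$-H_i$ $(i\in\K^*)$. Let $B\subseteq E$ be the positions selected by
$\I_1,\I_2,\I_3$.

Finally, let $\Lambda\subseteq\R^{r+l}$ be the closed cone of all
$\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H,\lambda^C)$ that satisfy
\eqref{signs} and $\lambda^C\ge0$. These conditions do not involve the entries in
$B$, and they survive if every other entry keeps its sign or becomes zero. Hence
\begin{equation}\label{stable}
\lambda\in\Lambda,\quad |\lambda_j'-\lambda_j|\le|\lambda_j|\ \text{ for all }
j\notin B\qquad\Longrightarrow\qquad\lambda'\in\Lambda.
\end{equation}

\section{RCPLD as a constraint qualification}

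\begin{thm}[{\cite[Theorem 3.1]{XY}}]\label{main}
Let $f$ be Lipschitz near $x^*$, and let $x^*$ minimize $f$ locally over $\F$. If
RCPLD holds at $x^*$, then $x^*$ is M-stationary: for some multipliers satisfying
\eqref{signs},
\[
0\in\partial f(x^*)+\sum_{i\in I_g^*}\lambda_i^g\partial g_i(x^*)
+\nabla h(x^*)^T\lambda^h-\nabla G(x^*)^T\lambda^G-\nabla H(x^*)^T\lambda^H
+\N_C(x^*).
\]
\end{thm}

\noindent{\bf Proof.}
We must find $\lambda\in\Lambda$ with
$0\in\partial f(x^*)+\sum_j\lambda_jA_j(x^*)$.

\medskip\noindent{\it Step 1: Multipliers at nearby points.}
Take a closed ball $U$ around $x^*$ on which $f$ is Lipschitz and $\Phi$ is
$\kappa$-Lipschitz, and such that $x^*$ minimizes $f$ over $\F\cap U$. Let $x^k$
minimize
\[
f(x)+\tfrac k2\,d_D(\Phi(x))^2+\tfrac12\|x-x^*\|^2\qquad\text{over }C\cap U.
\]
The minimum is at most $f(x^*)$. So each cluster point $\bar x$ of $(x^k)$ lies in
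$\F\cap U$ and satisfies
$f(\bar x)+\frac12\|\bar x-x^*\|^2\le f(x^*)\le f(\bar x)$. Thus $x^k\to x^*$.
From now on $k$ is large.

Let $z^k$ be a point of $D$ nearest to $\Phi(x^k)$, so that $z^k\to\Phi(x^*)$. The
vector $y^k:=k(\Phi(x^k)-z^k)$ satisfies \eqref{signs}. Indeed, its $g$-part is
$k\,g(x^k)_+$. In a complementarity pair, a nonzero coordinate of $z^k$ can be
moved both ways within $D$, so the same coordinate of $y^k$ is zero. This covers
in particular $\I^*$ and $\K^*$. If both coordinates of the pair vanish in $z^k$,
then either one can be decreased within $D$, so both are nonnegative in $y^k$.

For $x\in U$, expanding the square gives
\begin{equation}\label{square}
\begin{split}
\tfrac k2\,d_D(\Phi(x))^2&\le\tfrac k2\|\Phi(x)-z^k\|^2\\
&\le\tfrac k2\,d_D(\Phi(x^k))^2+\langle y^k,\Phi(x)-\Phi(x^k)\rangle
+\tfrac{k\kappa^2}2\|x-x^k\|^2,
\end{split}
\end{equation}
with equality at $x=x^k$. Hence $x^k$, which is interior to $U$, also minimizes
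\[
f(x)+\langle y^k,\Phi(x)\rangle+\tfrac{k\kappa^2}2\|x-x^k\|^2
+\tfrac12\|x-x^*\|^2\qquad\text{over }C\cap U.
\]
Proposition \ref{facts}(c) now yields
\begin{equation}\label{approx}
x^*-x^k=v^k+\sum_{j=1}^{r+l}\lambda_j^ka_j^k,\qquad
v^k\in\partial f(x^k),\quad a_j^k\in A_j(x^k),\quad\lambda^k\in\Lambda.
\end{equation}
Here $\lambda_j^k=y_j^k$ for $j\le r$, and each block of the normal vector is
written as its length $\lambda_j^k$ times a vector $a_j^k$ of norm one or zero.
If $x^k=x^*$, then \eqref{approx} is the assertion. So assume $x^k\ne x^*$ for all
large $k$.

\medskip\noindent{\it Step 2: Elimination.}
We change $\lambda^k$, preserving \eqref{approx}, so that
\begin{equation}\label{indep}
\{a_j^k\}_{j\in B\cup\supp\lambda^k}\ \text{ is linearly independent.}
\end{equation}
Suppose $\sum_j\beta_ja_j^k=0$ with $\beta\ne0$ supported in
$B\cup\supp\lambda^k$. The vectors indexed by $B$ are independent by continuity,
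so $\beta_j\ne0$ for some $j\notin B$. Among the ratios $\lambda_j^k/\beta_j$ for
such $j$, let $t$ have the least absolute value. Then $\lambda^k-t\beta$ lies in
$\Lambda$ by \eqref{stable}, satisfies \eqref{approx}, and has fewer nonzero
entries outside $B$. Finitely many repetitions give \eqref{indep}.

\medskip\noindent{\it Step 3: The limit.}
By Proposition \ref{facts}(a), along a subsequence we have
$v^k\to v\in\partial f(x^*)$, $a_j^k\to a_j\in A_j(x^*)$ and
$(1,\lambda^k)/\|(1,\lambda^k)\|\to(\mu_0,\mu)\ne0$, with $\mu_0\ge0$ and
$\mu\in\Lambda$. From \eqref{approx},
\begin{equation}\label{FJ}
0=\mu_0v+\sum_j\mu_ja_j.
\end{equation}
If $\mu_0>0$, then $\lambda=\mu/\mu_0$ proves the theorem.

Suppose $\mu_0=0$, and put $S:=B\cup\supp\mu$. For large $k$ we have
$\supp\mu\subseteq\supp\lambda^k$, so $\{a_j^k\}_{j\in S}$ is independent by
\eqref{indep}. It follows that $S\cap E=B$, by RCPLD (i). It also follows that for
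$j\in S$ with $j>r$ the vector $a_j^k$ is nonzero, so that $\|a_j\|=1$. Therefore
\eqref{FJ} is a nontrivial relation of the form \eqref{rel}, with
\[
\I_4=\supp\mu^g,\quad \I_5=\J^*\cap\supp\mu^G,\quad \I_6=\J^*\cap\supp\mu^H,
\quad v_i^*=a_i,\quad \eta^*=\sum_{j>r}\mu_ja_j.
\]
Apply RCPLD (ii) to $x^k$, $v_i^k:=a_i^k$ and
$\eta^k:=\sum_{j>r}\mu_ja_j^k\in\N_C(x^k)$. It says that the family \eqref{fam} is
dependent for large $k$. Up to nonzero factors, that family is
$\{a_j^k\}_{j\in S}$. This contradiction shows that $\mu_0>0$. \BOX

\begin{remark}\rm
The two main ingredients, the sum rule and the elimination, both correspond to
special cases of the theorem. For the problem of minimizing $\sum_jt_j$ subject to
$\varphi_j(x)\le t_j$ and $x\in C$, RCPLD holds vacuously, and the conclusion is
$0\in\sum_j\partial\varphi_j(x^*)+\N_C(x^*)$. For a linear objective and
homogeneous linear inequalities, RCPLD always holds, and the conclusion is Farkas'
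lemma.
\end{remark}

\begin{remark}\rm
The proof uses less than RCPLD (ii). A feasible $x^k$ in Step 1 must equal $x^*$.
Moreover, the $g$-part of $y^k$ is $k\,g(x^k)_+$, and Step 2 creates no new
nonzero entries outside $B$. So Theorem \ref{main} remains true if (ii) is
required only along sequences of infeasible points with $g_i(x^k)>0$ for all
$i\in\I_4$.
\end{remark}

\section{RCPLD without an error bound}

A familiar shortcut to M-stationarity is to prove a local error bound and then
use exact penalization. The error bound results of \cite{XY} assume, among other
things, that $C$ is Clarke regular, and the introduction of \cite{XY2} notes that
no proof was available without this assumption. For general closed sets the bound
is false, so the shortcut cannot give Theorem \ref{main}.

\begin{eg}\rm
For $k\ge1$ let $t_k:=4^{-k}$ and $Q_k:=(t_k,3t_k)\times(-t_k,t_k^2)$. Consider,
with $l=1$ and $x^*=0$, the system
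\[
g(x):=x_2\le0,\qquad x\in C:=\R^2\setminus\bigcup_kQ_k.
\]
The open rectangles $Q_k$ have disjoint closures and accumulate only at the
origin. The regular normals to $C$ are zero at interior points and at the corners
of the rectangles. They are horizontal or vertical along the edges. They are
horizontal at the origin, because $C$ contains the $x_2$-axis. Thus every limiting
normal to $C$ lies on a coordinate axis.

RCPLD (i) is vacuous. A nontrivial relation \eqref{rel} forces
$\eta^*=(0,-\lambda^g)$ with $\lambda^g>0$. Normals $\eta^k\to\eta^*$ are then
eventually nonzero and vertical, hence parallel to $\nabla g=(0,1)$. So RCPLD
holds at $x^*$.

Now take $w^k:=(2t_k,t_k^2)\in C$, which tends to $x^*$. A feasible point $x$ has
$x_2\le0$ and lies outside $Q_k$, so $|x_1-2t_k|\ge t_k$ or $x_2\le-t_k$. Hence
$d_\F(w^k)\ge t_k$, whereas $g(w^k)_+=t_k^2$. No bound
$d_\F(x)\le\alpha\,g(x)_+$ can hold for all $x\in C$ near $x^*$.
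\end{eg}

The set $C$ in this example is not a finite union of polyhedra, so the example
does not decide the corresponding question for the disjunctive systems of
\cite{XY2}.

\end{document}
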